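# A Square-Root Law for Advertiser Displacement in Fair Ad Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

An ad platform can balance each ad's audience across user types by shifting the virtual valuations in Myerson's auction. The shifts also move market share between advertisers. Celis, Mehrotra and Vishnoi found this displacement to be small in experiments. We ask whether it must be small when the original auction is nearly fair.

For two user types, independent bids and a common fairness rule, the answer is yes. If the unconstrained auction violates the rule by $\delta$, the optimal fair auction moves at most $\sqrt{2\delta}$ of the market, for any number of advertisers and any strictly regular distributions. Some instances move $\sqrt\delta-O(\delta)$. With $k$ slots, the worst-case fraction of impressions that change hands is $\Theta(\delta+\sqrt\delta/k^{1/4})$. In contrast, with correlated bids, advertiser-specific rules, or three user types, an arbitrarily small disparity can move a constant fraction of the market. The main tool is a dimension-free stability inequality for the argmax of independent random variables.

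## 1 Introduction

An advertiser who treats all users alike can still reach a skewed audience, because competitors bid more for some users than for others [9]. Celis, Mehrotra and Vishnoi [3] proposed to constrain the composition of each ad's audience. They showed that the revenue-optimal constrained auction adds a constant shift to the virtual valuation of each advertiser on each user type.

Such constraints leave the size of an audience free. An advertiser who reaches too few women can be given more women or fewer men, and the platform picks whichever earns more. To track this, the authors of [3] measured the total variation distance between the advertisers' market shares before and after the constraints were imposed. It stayed below $0.05$ on their data. They offered an informal explanation in an appendix, and left the advertisers' loss of utility to future work.

To see why a guarantee is not obvious, suppose that advertiser 1 wins slightly too many men. The cheapest repair may hand these men to advertiser 2. Advertiser 2 is now unbalanced and must take women from advertiser 3, who must give up men to advertiser 4, and so on. Each step moves as much market share as the first, and it involves advertisers whose audiences were already balanced. How far can such a cascade go?

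### Our Contributions

We show that independence of the bids limits cascades. In the setting of the experiments in [3], with two types and common bounds, a violation of $\delta$ causes displacement at most $\sqrt{2\delta}$ (Theorem 4.1). The constraints may apply to any subset of the advertisers. We also bound the fraction of impressions that change hands and the utility that advertisers lose. The displacement bound is tight up to a factor $\sqrt2$ as $\delta\to0$ (Theorem 4.2).

Selling $k$ slots at once damps the square-root term by a factor of order exactly $k^{1/4}$ (Theorem 4.3). Independence, the common rule and the restriction to two types are each necessary (Theorem 4.4).

The underlying inequality does not involve auctions. If adding constants to independent random variables changes the law of their argmax by $\varepsilon$ in total variation, then the argmax itself changes with probability $O(\sqrt\varepsilon)$ (Lemma 5.1). The earlier bounds of this kind that we know either grow with the number of variables [1] or require Gumbel distributions [5].

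## 2 Our Model

### 2.1 Preliminaries

We use the model of [3]. There are $n$ advertisers and $m$ user types, and type $j$ has probability $p_j>0$. Given the type, the valuations $v_{ij}\ge 0$ are independent and have densities and finite means. They are *strictly regular*: the virtual valuation $\phi(v)=v-(1-\mathrm{cdf}(v))/\mathrm{pdf}(v)$ is strictly increasing. Hence the virtual valuations $\phi_{ij}$ are independent, atomless and integrable.

Each user sees $k<n$ ads from distinct advertisers, and **$k=1$ unless stated otherwise**. An allocation rule maps the virtual valuations on type $j$ to probabilities $x_{ij}\in[0,1]$ with $\sum_i x_{ij}=k$. By Myerson [11], a monotone rule has truthful payments under which
$$\mathrm{rev}=\sum_{i,j}p_j\,\mathbb E[\phi_{ij}x_{ij}],\qquad \mathrm{util}_i=\sum_j p_j\,\mathbb E[(v_{ij}-\phi_{ij})x_{ij}].$$

For $k=1$, the option of leaving the slot empty can be represented by one unconstrained advertiser with $\phi\equiv0$. All our single-slot results hold with or without it.

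**Notation.** The *coverage* is $q_{ij}=p_j\mathbb E[x_{ij}]/k$, so $\sum_iq_{ij}=p_j$. The *market share* of advertiser $i$ is $s_i=\sum_jq_{ij}$. For a set $H$ of advertisers, $q_j(H)=\sum_{i\in H}q_{ij}$. The unconstrained optimal mechanism $\mathcal M$ selects the $k$ highest virtual valuations.

### 2.2 Fairness Constraints

For $m=2$, a *common rule* consists of a set $R$ of regulated advertisers and bounds $0<\ell\le u<1$. It requires
$$\ell\, s_i\le q_{i1}\le u\, s_i\qquad\text{for all } i\in R. \tag{1}$$
For any $m$, *parity* requires $q_{ij}=p_js_i$ for all $i,j$. When $m=2$, this is the common rule with $R=[n]$ and $\ell=u=p_1$.

We assume that some rule satisfying (1) has $0<\mathbb E[x_{ij}]<1$ for all $i,j$. If $\ell\le p_1\le u$, the uniform allocation is such a rule. For $k=1$ the assumption holds whenever (1) is feasible. Indeed, if $R=[n]$, summing (1) gives $\ell\le p_1\le u$. Otherwise, we can give each regulated advertiser a small compliant audience and divide the rest equally among the others.

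### 2.3 Discussion of Fairness Measures

The *disparity* $D$ of $\mathcal M$ is the largest total variation distance between its winner distributions on two types:
$$D=\max_{j,j'}\ \frac12\sum_i\left|\frac{q^{\mathcal M}_{ij}}{p_j}-\frac{q^{\mathcal M}_{ij'}}{p_{j'}}\right|.$$

For a common rule we use a finer measure, which counts only the skew that the rule forbids. Let
$$V^-=\sum_{i\in R}(\ell s^{\mathcal M}_i-q^{\mathcal M}_{i1})_+,\qquad V^+=\sum_{i\in R}(q^{\mathcal M}_{i1}-us^{\mathcal M}_i)_+,$$
$$\delta_1=\max\Big\{\frac{V^-}{1-\ell},\frac{V^+}{1-u}\Big\},\qquad \delta_2=\max\Big\{\frac{V^-}{\ell},\frac{V^+}{u}\Big\}.$$
If every audience were repaired using type-$j$ impressions only, $\delta_j$ would be the larger of the total added and the total removed. The *violation* is $\delta=\delta_1+\delta_2$.

If $\ell\le p_1\le u$, then $\delta_j\le p_jD$, and so $\delta\le D$. For example,
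$$\frac{V^-}{1-\ell}=\sum_{i\in R}\Big(\frac{\ell}{1-\ell}q^{\mathcal M}_{i2}-q^{\mathcal M}_{i1}\Big)_+\le\sum_i\Big(\frac{p_1}{p_2}q^{\mathcal M}_{i2}-q^{\mathcal M}_{i1}\Big)_+=p_1D,$$
and the other three terms are bounded in the same way. Under parity these are equalities, so $\delta=D$.

### 2.4 Displacement Problem

Let $\mathcal F$ maximize revenue subject to the constraints. A maximizer exists because the set of allocation rules is weak-$*$ compact. As in [3], the *displacement* is
$$d_{TV}(\mathcal M,\mathcal F)=\tfrac12\sum_i|s_i^{\mathcal M}-s_i^{\mathcal F}|.$$
Run both mechanisms on the same user and bids, and let $A$ and $A'$ be their sets of winners. We define $\mathrm{churn}(\mathcal M,\mathcal F)=\mathbb E|A\setminus A'|/k$, so that $d_{TV}\le\mathrm{churn}$. The problem is to find the worst case of both quantities for a given $\delta$.

## 3 Other Related Work

Peysakhovich, Kroer and Usunier [12] show by example that parity constraints in Fisher markets can drive the constrained buyers out. Baumann et al. [2] find losses of reach in simulations, and Imana et al. [7] find them in an audit of Meta's delivery system. These works do not bound the displacement by the initial violation. Work on individually fair auctions, such as [4], designs allocations that are stable in the bids, which is a different question. Additive shifts also describe optimal classifiers under demographic parity [6, 14].

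A shifted mechanism is a semi-discrete optimal transport map. Bansil and Kitagawa [1, Theorem 1.3] prove that changing an $n$-point target by $\varepsilon$ in total variation changes such a map on a set of measure at most $4n\varepsilon$. For general source measures the linear dependence on $n$ is necessary. They order the targets so that mass flows in one direction and then bound the flow across each cut, and we use the same idea. Mérigot, Delalande and Chazal [10] prove Hölder bounds for a uniform source on a convex set, with constants that depend on the domain.

For independent Gumbel variables of equal scale, Daliri, Musco and Suresh [5, Theorem 3] show that the argmax changes with probability at most $2\varepsilon/(1+\varepsilon)$. Lemma 5.1 is dimension-free for all atomless product measures, and in that generality the exponent $1/2$ is optimal (Appendix A). Its counting step is a weighted analogue of the fact that the cutwidth of a graph is at least quadratic in its average degree; see [8].

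## 4 Theoretical Results

Our first result bounds the displacement by the violation alone.

**Theorem 4.1 (Square-root law).** *For two types and any common rule,*
$$d_{TV}(\mathcal M,\mathcal F)\le\sqrt{2\delta},\qquad \mathrm{churn}(\mathcal M,\mathcal F)\le\min\{4\sqrt{2\delta},\ (n-1)\delta\}.$$
*If also $(1-\mathrm{cdf})/\mathrm{pdf}\le\rho$ for every valuation distribution, then*
$$\sum_i(\mathrm{util}^{\mathcal M}_i-\mathrm{util}^{\mathcal F}_i)_+\le4\rho\sqrt{2\delta}.$$

The proof is in Section 6.1. The next result, proved in Section 6.2, shows that a cascade can run for about $\delta^{-1/2}$ steps.

**Theorem 4.2 (Long cascades).** *Let $N\ge1$ be an integer, $0<\delta\le1/(N^2+N-1)$ and $\eta>0$. For any two type probabilities, there is an instance with $2N+1$ advertisers, parity constraints and violation $\delta$ in which $d_{TV}(\mathcal M,\mathcal F)\ge N\delta-\eta$.*

The largest admissible $N$ exceeds $\delta^{-1/2}-3/2$. Hence, for every $\delta\in(0,1]$, the supremum over instances with violation $\delta$ satisfies
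$$\sqrt\delta-\tfrac32\delta\ \le\ \sup d_{TV}(\mathcal M,\mathcal F)\ \le\ \sqrt{2\delta}.$$
With at most $n\ge3$ advertisers, the supremum is $\Theta(\min\{n\delta,\sqrt\delta\})$.

We next consider several slots. The proof is in Section 6.3.

**Theorem 4.3 (More slots shorten cascades).** *There are absolute constants $C,c>0$ such that the following hold for every $k$.*

1. *For two types and any common rule, $\mathrm{churn}(\mathcal M,\mathcal F)\le C(\delta+\sqrt\delta/k^{1/4})$.*
2. *For every $0<\delta\le c/\sqrt k$, there is an instance with two equally likely types, parity constraints and violation $\delta$ in which $d_{TV}(\mathcal M,\mathcal F)\ge c\sqrt\delta/k^{1/4}$. All but $k$ of its advertisers have the same bid distribution on both types.*

Under parity with equally likely types, the triangle inequality gives $\mathrm{churn}\ge\delta/2$ on every instance. So part 1 is tight up to constants for all $k$ and all $\delta\le 1$. For $k=1$, part 2 says that a single advertiser who targets by type can cause displacement of order $\sqrt\delta$.

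Finally, we show in Section 6.4 that the hypotheses of Theorem 4.1 are needed.

**Theorem 4.4 (Three ways to lose stability).** *For every $\varepsilon\in(0,1/2)$, each of the following settings has an instance with disparity $D\le\varepsilon$ and the stated displacement.*

1. *Two types, parity and correlated $\phi_{ij}$: $d_{TV}\ge1/2-\varepsilon$.*
2. *Two types, three independent advertisers, and advertiser-specific bounds that all allow parity: $d_{TV}\ge1-\varepsilon$.*
3. *Three types, parity and $O(\log(1/\varepsilon))$ independent advertisers: $d_{TV}\ge1/200$.*

In part 1, $\mathcal M$ and $\mathcal F$ still denote maximizers of the objective $\mathrm{rev}$ from Section 2.1.

## 5 Our Approach

Sort the advertisers by their shifts. We will show that the optimal shifts move little coverage across any one cut in this order. Summing over the cuts loses a factor $n$. The following lemma avoids this loss by choosing the cut from an independent copy of the bids.

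**Lemma 5.1 (Stability of the argmax).** *Let $X_1,\dots,X_n$ be independent, with at most one of them having atoms, and let $\theta\in\mathbb R^n$. Put $W=\arg\max_iX_i$, $W'=\arg\max_i(X_i+\theta_i)$, and*
$$\kappa=\max_t\big(\Pr[\theta_{W'}\ge t]-\Pr[\theta_W\ge t]\big).$$
*Then for every $S\subseteq[n]$,*
$$\Pr[W\in S,\ W'\notin S]\le\sqrt{2\kappa}.$$
*Moreover, $\Pr[W\ne W']\le\min\{4\sqrt{2\kappa},(n-1)\kappa\}$.*

Note that $\kappa$ is at most the total variation distance between the laws of $W$ and $W'$.

*Proof.* Ties have probability zero, and $W\ne W'$ implies $\theta_W<\theta_{W'}$. Therefore
$$\Pr[\theta_W<t\le\theta_{W'}]\le\kappa\qquad\text{for all }t. \tag{2}$$

We may assume that $S$ and $S^c$ are nonempty. Let $\tilde X$ be an independent copy of $X$. Let $E=\{W\in S,\ W'\notin S\}$, and let $\tilde E$ be the same event for the vector $(X_S,\tilde X_{S^c})$. Define
$$I=\arg\max_{i\in S}X_i,\qquad J=\arg\max_{i\notin S}(X_i+\theta_i),\qquad \tilde J=\arg\max_{i\notin S}(\tilde X_i+\theta_i).$$
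Given $X_S$, the events $E$ and $\tilde E$ are independent and equally likely. By Cauchy–Schwarz, and then by the symmetry between $X_{S^c}$ and $\tilde X_{S^c}$,
$$\Pr[E]^2\le\mathbb E\big[\Pr[E\mid X_S]^2\big]=\Pr[E\cap\tilde E]\le2\Pr\big[E\cap\tilde E,\ \theta_{\tilde J}\le\theta_J\big].$$

On $E$ we have $W=I$ and $W'=J$. On $\tilde E$ we have $\theta_I<\theta_{\tilde J}$. So the last event implies $\theta_W<\theta_{\tilde J}\le\theta_{W'}$. Since $\tilde J$ is independent of $X$, (2) bounds its probability by $\kappa$. This proves the first claim.

A uniformly random $S$ contains $i$ and omits $h\ne i$ with probability $1/4$. Averaging the first claim over $S$ gives $\Pr[W\ne W']\le4\sqrt{2\kappa}$. Summing (2) over the at most $n-1$ non-minimal values of $\theta$ gives $\Pr[W\neq W']\le(n-1)\kappa$. ∎

## 6 Proofs

### 6.1 Proof of Theorem 4.1

**Supporting Lemma.** The first assertion below is the characterization in [3]. We rederive it because we need the form of the shifts.

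**Lemma 6.1 (Little coverage crosses any cut).** *For two types, a common rule and any $k$, there are shifts $\alpha_{ij}$ such that $\mathcal F$ almost surely selects the $k$ highest values of $\phi_{ij}+\alpha_{ij}$. They can be chosen so that, for each $j$ and each set $H=\{i:\alpha_{ij}\ge t\}$,*
$$q_j^{\mathcal F}(H)-q_j^{\mathcal M}(H)\le\delta_j.$$

*Proof of Theorem 4.1.* On type $j$, apply Lemma 5.1 with $X_i=\phi_{ij}$ and $\theta_i=\alpha_{ij}$. Lemma 6.1 gives $\kappa\le\delta_j/p_j$. Let $S=\{i:s_i^{\mathcal F}<s_i^{\mathcal M}\}$. Then
$$d_{TV}=\sum_{i\in S}(s_i^{\mathcal M}-s_i^{\mathcal F})\le\sum_jp_j\Pr[W\in S,W'\notin S\mid j]\le\sum_j\sqrt{2p_j\delta_j}\le\sqrt{2\delta},$$
where the last step is Cauchy–Schwarz. The churn bounds follow in the same way from the second claim of Lemma 5.1.

Finally, $0\le v_{ij}-\phi_{ij}\le\rho$ gives $\mathrm{util}_i^{\mathcal M}-\mathrm{util}_i^{\mathcal F}\le\rho\Pr[W=i\ne W']$. The right-hand sides sum to $\rho\cdot\mathrm{churn}$. ∎

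#### 6.1.1 Proof of Lemma 6.1

*The shifts.* The best revenue with a given coverage is a finite concave function on the polytope of coverages. The constraints (1) are linear, and by Section 2.2 they hold at a point in the relative interior of this polytope. Under these conditions Lagrange multipliers exist [13, Theorem 28.2].

Let $k\mu_i\ge0$ and $k\nu_i\ge0$ be the multipliers of the lower and upper constraints, with $\mu_i=\nu_i=0$ for $i\notin R$. The Lagrangian is $\sum_{i,j}p_j\mathbb E[(\phi_{ij}+\alpha_{ij})x_{ij}]$, where
$$\alpha_{i1}=(1-\ell)\mu_i-(1-u)\nu_i,\qquad \alpha_{i2}=-\ell\mu_i+u\nu_i.$$
The mechanism $\mathcal F$ maximizes the Lagrangian and satisfies complementary slackness. Ties have probability zero, so it selects the $k$ highest shifted values.

Subtract $\min\{\mu_i,\nu_i\}$ from both $\mu_i$ and $\nu_i$. This lowers both shifts of advertiser $i$ by $(u-\ell)\min\{\mu_i,\nu_i\}$. If that amount is positive, both constraints are tight and $\ell<u$, so $s_i^{\mathcal F}=0$. Lowering the shifts of advertisers who never win does not change the allocation. Hence we may assume $\mu_i\nu_i=0$ for all $i$.

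Put $\lambda_i=\mu_i-\nu_i$. Now $\alpha_{i1}$ is a strictly increasing function of $\lambda_i$, and $\alpha_{i2}$ is a strictly decreasing one. Because the rule is common, these functions do not depend on $i$.

*The cuts.* It therefore suffices to take $H=\{i:\lambda_i\ge t\}$ and prove $G_j\le\delta_j$ for
$$G_1=q_1^{\mathcal F}(H)-q_1^{\mathcal M}(H),\qquad G_2=q_2^{\mathcal F}(H^c)-q_2^{\mathcal M}(H^c).$$
Both are nonnegative, since a winner can only be replaced by an advertiser with a higher shift.

If $t>0$, every advertiser in $H$ has a tight lower constraint, so $(1-\ell)q_1^{\mathcal F}(H)=\ell q_2^{\mathcal F}(H)$. Total coverage on each type is fixed, and therefore
$$(1-\ell)G_1+\ell G_2=\ell q_2^{\mathcal M}(H)-(1-\ell)q_1^{\mathcal M}(H)\le V^-.$$
If $t\le0$, every advertiser in $H^c$ has a tight upper constraint, and
$$(1-u)G_1+uG_2=(1-u)q_1^{\mathcal M}(H^c)-uq_2^{\mathcal M}(H^c)\le V^+.$$
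In both cases $G_1\le\delta_1$ and $G_2\le\delta_2$. ∎

### 6.2 Proof of Theorem 4.2

**Supporting Lemma.** All our lower bounds start from a *score market*. It consists of bounded random positive integers $\sigma_{ij}$ and a priority order on the advertisers. A *tie-breaking* is a randomized allocation rule that always selects $k$ highest scores. Let $\mathcal M_0$ be the tie-breaking that follows the priority order.

**Lemma 6.2 (From ties to regular instances).** *Fix a score market and linear constraints on the coverage. Suppose that a fair tie-breaking exists, and that every fair tie-breaking has displacement at least $d$ from $\mathcal M_0$. Then for every $\eta>0$ there is a strictly regular instance in which $\mathcal M$ has the coverage of $\mathcal M_0$ and every optimal fair $\mathcal F$ has $d_{TV}(\mathcal M,\mathcal F)\ge d-\eta$.*

*The valuations are independent if the scores are. An advertiser whose score distribution is the same on all types has the same valuation distribution on all types.*

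We build independent scores from *tickets*. Each ticket has one owner and an integer value above 1, and tickets are active independently. An advertiser's score is the largest value among its active tickets, or 1 if there is none.

A *ladder* with weights $w_1,w_2,\dots$ of sum at most 1 is a sequence of tickets of decreasing value. Ticket $e$ is active with probability $w_e/(1-\sum_{h<e}w_h)$. It is then the first active ticket of the ladder with probability $w_e$.

*Proof of Theorem 4.2.* The advertisers are $a_1,\dots,a_{N+1}$ and $b_1,\dots,b_N$, and the $a$'s have priority. Take two ladders of $N$ tickets each, with all weights $1/N$ and with ticket $e$ of value $N-e+2$. Ticket $e$ of the first ladder belongs to $a_e$ on type 1 and to $a_{e+1}$ on type 2. Ticket $e$ of the second ladder belongs to $b_e$ on both types.

Add a third ladder, with values above $N+1$, consisting of:

- on type 1, a ticket of weight $\delta$ for each of $a_2,\dots,a_N$;
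- on type 2, a ticket of weight $(N-1)\delta$ for $a_1$;
- on both types, a ticket of weight $1-(N^2+N-1)\delta$ for $b_1$.

The third ladder has no active ticket with probability $N^2\delta$. In that case, the first active tickets of the other two ladders are independent and uniform on $[N]$. So the two tickets numbered $e$ tie for first place with probability $\delta$. Under $\mathcal M_0$, ticket $e$ of the first ladder wins with probability $(N-e+1)\delta$. The winning probabilities of the $a$'s, given the type, are as follows.

| | $a_1$ | $a_e$, $2\le e\le N$ | $a_{N+1}$ |
|---|---|---|---|
| Type 1 | $N\delta$ | $(N-e+2)\delta$ | $0$ |
| Type 2 | $(N-1)\delta$ | $(N-e+2)\delta$ | $\delta$ |

Each $b_e$ wins equally often on both types, so the violation is $\delta$.

For a tie-breaking, let $y_e,z_e\in[0,\delta]$ be the probabilities that $b_e$ wins through a tie on types 1 and 2. Parity for $a_1$ says $y_1=\delta$, and parity for $b_e$ says $z_e=y_e$. Parity for $a_{e+1}$ says $y_{e+1}=z_e$ when $e<N$, and parity for $a_{N+1}$ says $z_N=\delta$.

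The unique solution is $y_e=z_e=\delta$ for all $e$. Each $b_e$ gains market share $\delta$, so Lemma 6.2 applies with $d=N\delta$. ∎

#### 6.2.1 Proof of Lemma 6.2

Let $\pi_i\in\{0,\dots,n-1\}$ be distinct and increasing with priority. Let $\xi_{ij}$ be independent and uniform on $(0,1)$. For $0<\epsilon<1$, set
$$\phi_{ij}=\sigma_{ij}+\epsilon(\pi_i+\xi_{ij})/n.$$

We first check that $\phi_{ij}$ is a virtual valuation. Its upper quantile function $\psi$ on $(0,1)$ is positive, piecewise linear and strictly decreasing. Put $v(t)=t^{-1}\int_0^t\psi$. Then $v$ is continuous, and $v'=(\psi-v)/t<0$ away from the finitely many jumps of $\psi$. For uniform $t$, the valuation $v(t)$ has a density and has virtual valuation $v+tv'=\psi$. It is therefore strictly regular. By construction, $\mathcal M$ agrees with $\mathcal M_0$.

Let $\mathrm{OPT}$ be the expected sum of the $k$ highest scores. A fair tie-breaking is a feasible rule with objective at least $\mathrm{OPT}$. So any optimal fair rule $\mathcal F_\epsilon$ has expected total score at least $\mathrm{OPT}-k\epsilon$.

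Averaging $\mathcal F_\epsilon$ over $\xi$ gives a fair rule that depends only on the scores and has the same coverage. Such rules form a compact polytope. As $\epsilon\to0$, every limit point has expected total score $\mathrm{OPT}$, and is therefore a fair tie-breaking. Hence the displacement of every $\mathcal F_\epsilon$ is at least $d-\eta$ once $\epsilon$ is small enough. ∎

### 6.3 Proof of Theorem 4.3

**Supporting Lemma.** We need a version of Lemma 5.1 for the $k$ largest coordinates.

**Lemma 6.3 (Stability of the top $k$).** *Let $X_1,\dots,X_n$ be independent and atomless, let $\theta\in\mathbb R^n$, and let $X'=X+\theta$. Let $A$ and $A'$ index the $k<n$ largest coordinates of $X$ and $X'$. Put $H_t=\{i:\theta_i\ge t\}$ and*
$$\kappa=\max_t\mathbb E\big[|A'\cap H_t|-|A\cap H_t|\big].$$
*Then $\mathbb E|A\setminus A'|\le C(\kappa+k^{1/4}\sqrt\kappa)$ for an absolute constant $C$.*

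*Proof of part 1.* By Lemma 6.1, $\kappa\le k\delta_j/p_j$ on type $j$. So
$$\mathrm{churn}\le C\sum_j\big(\delta_j+k^{-1/4}\sqrt{p_j\delta_j}\big)\le C\big(\delta+k^{-1/4}\sqrt\delta\big).\qquad∎$$

*Proof of part 2.* Let $N\ge 2$ be even and let $0\le\beta\le\beta_0:=\sqrt k/(8N)$. Both are chosen below. The score market has the following independent advertisers.

- There are $2k-2$ *background* advertisers, each scoring $3N+3$ or $1$ with equal probability.
- There are $k$ *fillers*, each scoring $2$.
- There are $N$ *teams* of $k$ advertisers. Teams and *contests* are indexed by $1,\dots,N$ cyclically. A member of team $e$ enters contest $e$ with probability $\beta/k$, enters contest $e-1$ with probability $\beta/k$, and otherwise scores $1$. An entrant in contest $e$ scores $3e+1$.

Thus contest $e$ is between teams $e$ and $e+1$. The total number of slots won in a contest is the same for all tie-breakings, and a score of 1 never wins. Let $c_e(\beta)$ be the expected number of slots that team $e+1$ gains in contest $e$ when it is ranked ahead of team $e$ rather than behind.

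*Bounding $c_e$.* By Stirling's formula there is an absolute $c_0>0$ such that
$$\Pr[\mathrm{Bin}(2k-2,\tfrac12)=k-1-h]\ge c_0/\sqrt k\qquad\text{for all integers }0\le h\le\sqrt k/2.$$
Condition on the entrants of all contests. Reversing the order of the two teams in contest $e$ takes one adjacent transposition for each pair of opposing entrants. A transposition with $h$ entrants ahead of it transfers a slot exactly when $k-1-h$ background advertisers score high.

At $\beta=\beta_0$, the expected total number of entrants is $\sqrt k/4$. Each of the $k^2$ opposing pairs enters contest $e$ with probability $(\beta_0/k)^2$. Given that it does, Markov's inequality shows that there are at most $\sqrt k/2$ other entrants with probability at least $1/2$. Hence
$$c_e(\beta_0)\ge\frac{\beta_0^2}{2}\cdot\frac{c_0}{\sqrt k}=\frac{c_0\sqrt k}{128N^2}.$$

Let $N$ be the largest even integer for which the right side is at least $k\delta$. If $\delta\le c_0/(512\sqrt k)$, then $N\ge2$ and $N=\Omega(\delta^{-1/2}k^{-1/4})$. Each $c_e$ is continuous and vanishes at 0. So we can fix $\beta$ with $\min_ec_e(\beta)=k\delta$. Let $e^*$ attain the minimum.

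*The cascade.* In contest $e^*$, raise the score of team $e^*$ by 1 on type 1, and lower it by 1 on type 2. Give odd teams priority over even teams. Under $\mathcal M_0$, the types differ only in that $k\delta$ expected slots pass from team $e^*$ to team $e^*+1$. So the violation is $\delta$.

For a tie-breaking, let $y_e$ be the expected number of slots that team $e+1$ wins in contest $e$ on type 2, minus the same quantity on type 1. We always have $y_{e^*}=k\delta$. Parity for team $e+1$ requires $y_e=y_{e+1}$. Hence every fair tie-breaking has $y_e=k\delta$ for all $e$.

A fair tie-breaking exists. In each contest $e\ne e^*$, rank team $e$ first on type 1, and rank team $e+1$ first with probability $k\delta/c_e$ on type 2. Break all remaining ties uniformly at random. Members of a team are treated symmetrically, so each of them has parity. Background advertisers and fillers are unaffected by the type.

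In each contest $e\ne e^*$, $\mathcal M_0$ gives the even team the fewest slots possible, and equally many on both types. A fair tie-breaking gives it at least that many on both types, and at least $k\delta$ more on one. So the even teams gain market share at least $(N-1)\delta/2=\Omega(\sqrt\delta/k^{1/4})$. Lemma 6.2 completes the proof. ∎

#### 6.3.1 Proof of Lemma 6.3

Let $\tau_i$ and $\tau_i'$ be the $k$-th largest coordinates of $X_{-i}$ and $X'_{-i}$, and put $\Delta_i=\tau_i'-\tau_i$. Up to ties, $i\in A\setminus A'$ is the event
$$L_i=\{X_i>\tau_i,\ X_i'<\tau_i'\}.$$
It implies $\theta_i<\Delta_i$. Each $\tau_i$ is the $k$-th or $(k+1)$-th largest coordinate of $X$, and likewise for $\tau_i'$. So for fixed $X$, the numbers $\Delta_1,\dots,\Delta_n$ take at most four distinct values.

**Step 1: cuts.** If $i\in A\setminus A'$ and $h\in A'\setminus A$, then $X_h\le\tau_i$ and $X_h'\ge\tau_i'$. Thus $\theta_h\ge\Delta_i>\theta_i$. In particular, $|A'\cap H_t|-|A\cap H_t|$ is always nonnegative. If some $i\in A\setminus A'$ has $t\le\Delta_i$, then $A'\setminus A\subseteq H_t$, and this difference equals $|(A\setminus A')\setminus H_t|$. Therefore
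$$\sum_i\Pr[L_i,\ \theta_i<t\le\Delta_i]\le\kappa\qquad\text{for all }t. \tag{3}$$

**Step 2: concentration.** Let $r(y)=\sum_h\Pr[X_h>y]$, and define $r'$ likewise from $X'$. For a uniformly random index $h$, the variable $r(X_h)$ is uniform on $[0,n]$. So the expected number of $h$ with $r(X_h)$ in a subinterval of $[0,n]$ equals the length of that subinterval. The same holds for $r'(X'_h)$. Put
$$Z_i=\frac{\max\{|r(\tau_i)-k|,\ |r'(\tau_i')-k|\}}{\sqrt k},\qquad Z=\max_iZ_i.$$

Let $z\ge1$. If some $r(\tau_i)\le k-z\sqrt k$, then at least $k$ of the independent variables $r(X_h)$ are at most $k-z\sqrt k$. By Bernstein's inequality, this has probability at most $e^{-z^2/2}$.

If some $r(\tau_i)\ge k+z\sqrt k$, then $k+z\sqrt k\le n$, and at most $k$ of the $r(X_h)$ lie below $k+z\sqrt k$. By the Chernoff bound, this has probability at most $e^{-z^2/(2+2z)}$.

Both bounds are at most $e^{-z/4}$, and the same argument applies to $X'$. Hence
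$$\Pr[Z\ge z]\le4e^{-z/4}. \tag{4}$$
This also holds trivially for $0\le z<1$.

**Step 3: resampling.** Let $g_{i,z}=\Pr[L_i,\ Z_i\ge z\mid X_i]$. Let $\tilde X$ be an independent copy of $X$, and compute $\tilde\Delta_i$ and $\tilde Z$ from it. Then $\mathbb E[g_{i,z}^2]$ is the probability that the event $\{L_i,\ Z_i\ge z\}$ holds for both $(X_i,X_{-i})$ and $(X_i,\tilde X_{-i})$. By symmetry, at least half of this probability comes from outcomes with $\tilde\Delta_i\le\Delta_i$. So
$$\mathbb E[g_{i,z}^2]\le2\Pr\big[L_i,\ \theta_i<\tilde\Delta_i\le\Delta_i,\ \tilde Z\ge z\big].$$
Sum over $i$, condition on $\tilde X$, and apply (3) to each of the at most four values of $\tilde\Delta_i$. This gives
$$\sum_i\mathbb E[g_{i,z}^2]\le8\kappa\Pr[Z\ge z]. \tag{5}$$

**Step 4: summation.** Put $Y_i=(r(X_i)-k)/\sqrt k$ and $Y_i'=(r'(X_i')-k)/\sqrt k$. Both depend only on $X_i$. Call $i$ *deep* if $Y_i\le-9$ and $Y_i'\ge9$.

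If $i$ is deep and $Z_i<9$, then $L_i$ holds. The variable $Z_i$ is independent of $X_i$, and $\Pr[Z_i<9]>1/2$ by (4). So $g_{i,0}\ge1/2$ whenever $i$ is deep, and (5) gives
$$\sum_i\Pr[i\text{ is deep}]\le32\kappa.$$

Now suppose that $L_i$ holds, $i$ is not deep, and $z\le Z_i<z+1$ for an integer $z\ge0$. Then $Y_i<z+1$ and $Y_i'>-z-1$. Also, $Y_i>-9$ or $Y_i'<9$. Hence the event
$$B_{i,z}=\big\{\min(|Y_i|,|Y_i'|)\le z+9\big\}$$
holds. It depends only on $X_i$, and Step 2 gives $\sum_i\Pr[B_{i,z}]\le4(z+9)\sqrt k$. By Cauchy–Schwarz, (4) and (5),
$$\mathbb E|A\setminus A'|\le32\kappa+\sum_{z\ge0}\sum_i\mathbb E[g_{i,z}\mathbf 1_{B_{i,z}}]\le32\kappa+k^{1/4}\sqrt\kappa\sum_{z\ge0}\sqrt{128(z+9)e^{-z/4}}.$$
The series converges. ∎

### 6.4 Proof of Theorem 4.4

In each part, $k=1$ and the types are equally likely. We describe a score market and apply Lemma 6.2.

**Correlated bids.** Use the market from the proof of Theorem 4.3 with $k=1$, but draw the entrants differently. Choose one contest uniformly at random, let its two advertisers enter it, and let nobody else enter any contest. Then $c_e=1/N$ for every $e$. The cascade argument applies with $\delta=D=1/N$ and gives displacement at least $(N-1)/(2N)$. Take $N$ large.

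**Advertiser-specific bounds.** Fix a small $\gamma>0$. Advertisers 1, 2 and 3 score $2$, $2$ and $1$, with two exceptions. On type 1, advertiser 3 scores 3 with probability $\gamma$. On type 2, advertiser 2 scores 3 with probability $\gamma$. Advertiser 1 has top priority. The winner distributions of $\mathcal M_0$ are $(1-\gamma,0,\gamma)$ and $(1-\gamma,\gamma,0)$, so $D=\gamma$.

Require parity of advertiser 1, and leave advertiser 3 unconstrained. Give advertiser 2 the bounds $\ell=(1-\gamma)/(2-\gamma)$ and $u=1-\ell$.

Parity for advertiser 1 forces advertiser 2 to win through a tie with the same probability $y\le1-\gamma$ on both types. Its lower constraint $y/(2y+\gamma)\ge\ell$ is equivalent to $y\ge1-\gamma$. So the only fair tie-breaking gives all of advertiser 1's impressions to advertiser 2. The displacement is $1-\gamma$.

**Three types.** Fix $K\ge3$. The advertisers are $a_{r,h}$ and $b_{r,h}$ for $0\le r\le K$ and $h\in\mathbb Z_3$, and the $a$'s have priority. We use the following list of contests.

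| Pair | Range | Capacity | Tied on type |
|---|---|---|---|
| $(a_{r,h},b_{r,h})$ | all $r,h$ | $2^r\gamma$ | 1 |
| $(a_{r,h+1},b_{r,h})$ | all $r,h$ | $2^r\gamma$ | 2 |
| $(a_{r+1,0},b_{r,h})$ | $r<K$, $h\in\{1,2\}$ | $2^r\gamma$ | 3 |
| $(a_{r,h},b_{r+1,0})$ | $r<K$, $h\in\{1,2\}$ | $2^r\gamma$ | 3 |
| $(a_{K,h},b_{K,h})$ | $h\in\{1,2\}$ | $2^K\gamma$ | 3 |
| $(a_{0,0},b_{0,0})$, the *seed* | one contest | $\gamma$ | none |

Choose $\gamma$ so that the square roots of the capacities sum to 1:
$$\sqrt\gamma\,\Big(1+10\sum_{r<K}2^{r/2}+8\cdot2^{K/2}\Big)=1.$$
Then $33^{-2}\le2^K\gamma\le1$.

Take two ladders indexed by the contests, with these square roots as weights. In each contest, the $a$-advertiser owns the ticket of the first ladder and the $b$-advertiser owns that of the second. The values in the first ladder decrease in steps of 3 down to 4. The $b$-ticket has the same value as the $a$-ticket on the type where the contest is tied. It is higher by 1 in the seed on type 3, and lower by 1 in all other cases.

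The probability that both tickets of a contest come first in their ladders equals its capacity. Under $\mathcal M_0$ the types differ only in the outcome of the seed. So $D=\gamma\le2^{-K}$.

Measure gains and losses of winning probability against the type-1 winner distribution of $\mathcal M_0$. Parity means that each advertiser's gain or loss is the same on all three types.

- By type 1, the gain of $b_{r,h}$ equals the loss of $a_{r,h}$.
- By type 2, it also equals the loss of $a_{r,h+1}$. So the six advertisers with index $r$ all move by a common amount $y_r$.
- On type 3, $b_{0,0}$ gains exactly $\gamma$, and $b_{r+1,0}$ gains what $a_{r,1}$ and $a_{r,2}$ lose. So $y_0=\gamma$ and $y_{r+1}=2y_r$.

Awarding every tie to the $b$'s realizes $y_r=2^r\gamma$ for every advertiser on all three types, so a fair tie-breaking exists. In every fair tie-breaking, the $b$'s gain market share
$$3(2^{K+1}-1)\gamma-\frac{\gamma}{3}\ \ge\ 5.5\cdot2^K\gamma\ \ge\ \frac{5.5}{1089}\ >\ \frac1{200}.$$
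There are $6(K+1)$ advertisers, and $K=\max\{3,\lceil\log_2(1/\varepsilon)\rceil\}$ suffices. ∎

## 7 Limitations and Future Work

Our bounds concern the worst case. Theorem 4.1 guarantees displacement at most $0.05$ only when $\delta\le1/800$, so it does not by itself account for the experimental figure in [3]. The long cascades use bids concentrated near many separate levels. It would be useful to know which smoothness assumptions give a bound that is linear in $\delta$ and independent of $n$.

The best constant in the square-root law lies between $1$ and $\sqrt2$, and we have not determined it. We treat identical slots and do not model budgets. For three or more types, Theorem 4.4 concerns the exactly optimal fair mechanism, and we leave open the best trade-off between revenue and displacement.

## 8 Conclusion

Repairing one advertiser's audience can unbalance others, so a fairness rule can move far more market share than the violation it corrects. With two user types, independent bids and a common rule, the worst-case displacement is of order the square root of the violation. The upper bound can be computed from the delivery statistics of the existing auction, without knowing the bid distributions. If any one of the three conditions is dropped, a small disparity no longer guarantees a small displacement.

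## Appendix A: A Simple Example of a Cascade

The square root in Lemma 5.1 is needed even if $\kappa$ is replaced by the total variation distance between the laws of $W$ and $W'$.

Take $N+1$ advertisers and two ladders of $N$ tickets each, with all weights $1/N$. The two tickets numbered $e$ have value $N-e+2$ and belong to advertisers $e$ and $e+1$. Let $\sigma_i$ be the resulting scores. For independent uniform $\xi_i\in(0,1)$ and $0<\epsilon<1/(N+1)$, put
$$X_i=\sigma_i+\epsilon(\xi_i-i),\qquad \theta_i=2\epsilon i.$$

Advertisers $e$ and $e+1$ tie for the top score with probability $1/N^2$. Advertiser $e$ wins this tie before the shift, and advertiser $e+1$ wins it afterwards. Thus $\Pr[W\ne W']=1/N$. Every advertiser other than the first and the last gains exactly what it loses, so the laws of $W$ and $W'$ are at distance $1/N^2$.
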